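\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{teo}{Theorem}
\newtheorem*{teo*}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\hh}{\mathbf h}
\newcommand{\detm}{\operatorname{det}_{\leq1}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\res}{res}

\title{From average conditioning to ample cotangent bundles: the degree in Debarre's conjecture up to a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

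\begin{abstract}
Consider a general complete intersection of dimension $m\geq1$ and codimension $r\geq m$ in the complex projective space $\PP^n$, cut out by equations of degrees at least $d\geq2$. We prove that its cotangent bundle is ample if $d-1\geq C\,mn/(r-m+1)^2$, where $C$ is an absolute constant. For equal degrees the same inequality, with $1/12$ in place of $C$, is necessary. This determines the optimal degree in Debarre's ampleness conjecture up to a constant factor, for all $r\geq m$. Degrees independent of the dimension suffice when $r\geq(1+\delta)m$ with $\delta>0$ fixed, and quadrics suffice when $r\geq1204\,m$, which confirms a speculation of Coskun and Riedl. The proof expresses Morse integrals of random underdetermined systems through pseudoinverses of Gaussian matrices.
\end{abstract}

\section{Introduction}

The solutions of a general underdetermined polynomial system form a manifold. The Moore--Penrose inverse of the Jacobian, which measures the sensitivity of this manifold to the equations, also governs the way it bends. Carrasco \cite{Car} computed the average size of this pseudoinverse for a Gaussian system by a reduction to random matrices, and asked for the reasons behind the very simple answer.

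We shall see that the answer is an intersection number in disguise: it expresses the average of the \emph{trace} of the curvature of the solution set. This article uses the \emph{smallest eigenvalue} of that curvature to find the degrees for which the solution set has ample cotangent bundle.

Ampleness of the cotangent bundle is an algebraic form of negative curvature. It implies Kobayashi hyperbolicity, and it forces every subvariety to be of general type. By Schneider \cite{Sch}, a submanifold of projective space can have this property only if its codimension is at least its dimension. Debarre \cite{Deb} conjectured that in this range a general complete intersection of sufficiently high degrees does have it. The conjecture was proved by Xie \cite{Xie} and by Brotbek--Darondeau \cite{BD}. The known bounds covering the whole range grow faster than exponentially with the dimension. We determine the true order of magnitude.

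We first fix some notation.

\subsection{Preliminaries}

Throughout, $n=r+m$ with $r\geq m\geq1$, and $(d)=(d_1,\dots,d_r)$ is a list of integers $d_i\geq2$. We put
$$
t\coloneqq r-m=2r-n,\qquad d\coloneqq\min_i d_i,\qquad \bar d\coloneqq\frac1r\sum_i d_i .
$$
Let $\HH=\HH^{r,n}_{(d)}$ be the space of systems $h=(h_1,\dots,h_r)$ of complex forms of degrees $d_i$ in $x_0,\dots,x_n$, and let $N=\dim\HH$. We give $\HH$ the standard Gaussian measure of the Bombieri--Weyl product. This means that
$$
h_i=\sum_{|\alpha|=d_i}\binom{d_i}{\alpha}^{1/2}c_{i,\alpha}\,x^\alpha ,
$$
where the $c_{i,\alpha}$ are independent standard complex Gaussian variables.

We write $V_h\subset\PP^n$ for the zero set of $h$ and $\Sigma\subset\HH$ for the discriminant variety. For $h\notin\Sigma$ the derivative $Dh$ has rank $r$ along $V_h$, so $V_h$ is a manifold of dimension $m$. A property holds for \emph{general} $h$ if it holds on a nonempty Zariski open subset of $\HH\setminus\Sigma$.

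For a matrix $A$, the symbols $A^\dagger$, $\|A\|$ and $\|A\|_F$ denote the pseudoinverse, the operator norm and the Frobenius norm. The diagonal matrix with entries $a_i$ is $\Delta(a_i)$. The letter $C$ stands for positive absolute constants, which may change from line to line.

\subsection{Condition number and cotangent bundle}

At a unit vector $x$ with $h(x)=0$, the relative Frobenius condition number is $\|Dh(x)^\dagger\Delta(d_i^{1/2})\|_F$. The main theorem of \cite{Car} says that the mean of its square, over $x\in V_h$ and Gaussian $h$, is
\begin{equation}\label{eq:car}
\underset{M\in\C^{r\times(n+1)}}{\E}\|M^\dagger\|_F^2=\frac{r}{m+1}.
\end{equation}
The second fundamental form of $V_h$ at $x$ is $-Dh(x)^\dagger D^2h(x)$, and it contributes positively to the curvature of the cotangent bundle $\Omega_{V_h}$. One may therefore expect a large condition number to make $\Omega_{V_h}$ positive.

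The relevant notion of positivity is the following. Let $\F$ be the manifold of flags $\zeta=(x,\ell)$, where $\ell\subset\PP^n$ is a line and $x\in\ell$. It has dimension $2n-1$. Let $H$ and $G$ be the pullbacks to $\F$ of the hyperplane bundle of $\PP^n$ and of the Pl\"ucker bundle of the Grassmannian of lines. We write line bundles additively, and note that $G+H$ is ample. Put
$$
P_h\coloneqq\{(x,\ell)\in\F\ :\ h(x)=0,\ Dh(x)|_\ell=0\}.
$$
For $h\notin\Sigma$ this is the bundle of tangent directions of $V_h$, of dimension $2m-1$. The tangent line at $(x,\ell)$ is $\operatorname{Hom}(x,\ell/x)$, so the dual of the tautological bundle is $G-2H$. Thus $\Omega_{V_h}(-k)$ is \emph{ample} exactly when $G-(k+2)H$ is ample on $P_h$.

\subsection{Main Result}

The quantity which decides ampleness is
$$
\Theta\coloneqq\frac{(r-m+1)^2}{mn}.
$$
When $r\geq2m$, it agrees with the average conditioning \eqref{eq:car} up to an absolute factor.

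\begin{teo}[Main Theorem]\label{main}
There is an absolute constant $C_0$ such that the following holds for all $r\geq m\geq1$, all degrees $d_i\geq2$ and all integers $k\geq0$.
\begin{enumerate}
\item[(i)] If $(d-1)\,\Theta\geq C_0(k+1)$, then $\Omega_{V_h}(-k)$ is ample for general $h$.
\item[(ii)] If $\Omega_{V_h}(-k)$ is ample for some $h\notin\Sigma$, then $(\bar d-1)\,\Theta>(k+1)/12$.
\end{enumerate}
\end{teo}

Let $d^*(m,r)$ be the optimal degree in Debarre's conjecture. This is the least integer $d^*\geq2$ such that $\Omega_{V_h}$ is ample for general $h$ whenever all $d_i\geq d^*$. The case $k=0$ of the theorem gives the following.

\begin{cor}\label{optimal}
For all $r\geq m\geq1$,
$$
1+\frac1{12}\,\frac{mn}{(r-m+1)^2}\ <\ d^*(m,r)\ \leq\ 2+C_0\,\frac{mn}{(r-m+1)^2}.
$$
In particular $d^*(m,m)$ has order $m^2$, and $d^*(m,r)\leq2+3C_0\delta^{-2}$ if $r\geq(1+\delta)m$ with $0<\delta\leq1$. The degree $d^*$ is bounded on a set of pairs $(m,r)$ if and only if $m/(r-m+1)$ is bounded on it.
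\end{cor}

Once the average conditioning exceeds an absolute constant, no condition on the degrees remains. The proof gives an explicit value.

\begin{cor}\label{quadrics}
If $r\geq1204\,m$, then $\Omega_{V_h}$ is ample for general $h$, for every choice of degrees $d_i\geq2$.
\end{cor}

\begin{rmk}
For the full range $r\geq m$, Xie \cite{Xie} obtained $d^*\leq n^{n^2}$, and Deng \cite{Deng} improved this to $d^*\leq16r^2(2n)^{2n+2r}$. We know of no better published bound in that range. Brotbek treated surfaces in \cite{Bro14}, and equal degrees $d\geq2n+3$ with $r\geq3m-2$ in \cite{Bro16}.

The closest earlier work is that of Coskun--Riedl \cite{CR}. For $r\geq2m-2$ they prove $d^*\leq2+O(m^2/(r-2m+3))$. This grows linearly with $m$ when $r$ is a large fixed multiple of $m$. It reaches cubics when $r$ has order $m^2$, and it never reaches quadrics. In \cite[Remark 3.4]{CR} they speculate that $d_i\geq2$ suffices for $r\gg m$. Corollary \ref{quadrics} proves this with a linear bound on $r$, which is the best possible order by \cite{Sch}.
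\end{rmk}

\begin{rmk}
We use the holomorphic Morse inequalities of Demailly \cite{Dem85}, who also estimated Morse integrals probabilistically, on jet spaces, in \cite{Dem11}. The papers \cite{Bro14,CR} use the algebraic form of these inequalities. The induced curvature of complete intersections of large degree was studied by Mohsen \cite{Moh} and, for random equations, by Ancona--Gayet \cite{AG}.

Lemma \ref{diff} is a version of the slanted vector fields of Siu \cite{Siu}, which go back to Clemens, Ein and Voisin \cite{Voi}; see also \cite{DMR,Dar}. Proposition \ref{slice} is the Grassmannian technique of Riedl--Yang \cite{RY}, as applied in \cite{CR}. We include proofs of both. The additional ingredients are the estimate of the Morse integral in Proposition \ref{big}, which is uniform in the dimension, and Proposition \ref{family}, which removes the base locus without any loss of codimension.

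We do not determine the best constant in Theorem \ref{main}.
\end{rmk}

\section{Proof of Main Theorem}

Section \ref{sec:frame} reduces part (i) to a statement about a base locus. Section \ref{sec:double} produces sections, using matrix estimates which are postponed to Section \ref{sec:comp}. Sections \ref{sec:family} and \ref{sec:slice} use these sections to control the base locus, for $r<8m$ and for $r\geq8m$ respectively.

\subsection{Geometric framework}\label{sec:frame}

The solution variety of our problem is
$$
\V\coloneqq\{(h,\zeta)\in\HH\times\F\ :\ \zeta\in P_h\},
$$
with projections $\pi_1:\V\to\HH$ and $\pi_2:\V\to\F$. The map $\pi_1$ is proper, and it is smooth over $\HH\setminus\Sigma$. The map $\pi_2$ is a vector bundle, whose fiber $W_\zeta\subset\HH$ has codimension $2r$.

The group $GL_{n+1}$ acts on $\V$ by $g(h,\zeta)=(h\circ g^{-1},g\zeta)$, and $\C^*$ acts by scaling $h$. Both actions lift to $G$ and $H$. We call a set \emph{invariant} if both groups preserve it.

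For an integer $a\geq1$, let $\B_a\subset\V$ be the common zero set of all regular sections on $\V$ of the bundles $j(G-aH)$, $j\geq1$. It is closed and invariant.

\begin{lemma}\label{reduce}
If $\pi_1(\B_{k+3})\neq\HH$, then $\Omega_{V_h}(-k)$ is ample for general $h$.
\end{lemma}

\begin{proof}
Put $a=k+3$, and take $h$ outside the proper closed set $\Sigma\cup\pi_1(\B_a)$. On each curve in $P_h$, some section of a positive multiple of $G-aH$ is not identically zero. Hence $G-aH$ is nef on $P_h$, and
$$
(a+1)\big(G-(a-1)H\big)=a(G-aH)+(G+H)
$$
is ample there.
\end{proof}

\begin{lemma}\label{diff}
Let $(h,\zeta)\in\V$ with $h\notin\Sigma$. Suppose that a section of $j(G-(a+2)H)$ on $\V$ vanishes to order at most $j$ at $(h,\zeta)$, for some $j\geq1$. Then $(h,\zeta)\notin\B_a$.
\end{lemma}

\begin{proof}
We use two kinds of first order differential operators on sections of the bundles $jG-iH$ over $\V$.

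First, each element of $\mathfrak{gl}_{n+1}$ acts on the sections of such a bundle, and its symbol is the corresponding vector field on $\V$.

Second, let $\omega,\omega'$ be alternating bilinear forms on $\C^{n+1}$, and let $f$ be a system of degrees $d_i-2$. The system $\omega(x,\cdot)\,\omega'(x,\cdot)\,f$ vanishes to second order at $x$, so it lies in $W_{(x,\ell)}$. It depends quadratically on $x$. Differentiation along the fibers of $\pi_2$ in this direction therefore maps sections of $jG-iH$ to sections of $jG-(i-2)H$.

These directions span the tangent space of $\V$ at $(h,\zeta)$. Indeed, $GL_{n+1}$ is transitive on $\F$, so it is enough to obtain $W_\zeta$, and we may take $\zeta=(e_0,\langle e_0,e_1\rangle)$. The directions of the second kind span the systems vanishing to second order at $e_0$. The quotient of $W_\zeta$ by these systems is identified with $\C^{r\times(n-1)}$ through the partial derivatives at $e_0$ with respect to $x_2,\dots,x_n$. The image $M$ of $h$ has rank $r$, because $h\notin\Sigma$. An element $X\in\mathfrak{gl}_{n-1}$, acting on $x_2,\dots,x_n$, fixes $\zeta$ and gives the class $-MX$. These classes fill the quotient.

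So if a section has finite positive order at $(h,\zeta)$, one of the operators lowers that order by one. After at most $j$ steps we reach a section of $jG-iH$, with $i\geq ja$, which does not vanish at $(h,\zeta)$. Multiplying it by the power $i-ja$ of a suitable linear form gives a section of $j(G-aH)$ with the same property.
\end{proof}

We shall also need to extend sections to $\V$. Given $a$ and $j$, let $U_j\subset\HH\setminus\Sigma$ be the set where $\dim H^0(P_h,j(G-(a+2)H))$ takes its least value. It is nonempty, Zariski open and invariant.

\begin{lemma}\label{extend}
Let $\Lambda\subset\HH$ be an affine subspace, possibly a point, and let $h\in\Lambda\cap U_j$. Let $\sigma$ be a regular section of $j(G-(a+2)H)$ on $\pi_1^{-1}(\Lambda\cap U_j)$. Then there is a polynomial $\varphi$ on $\Lambda$, with $\varphi(h)\neq0$, such that $\varphi\sigma$ extends to $\V$.
\end{lemma}

\begin{proof}
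By Grauert's theorem \cite[III.12.9]{Har}, the direct images of the bundle over $U_j$ and over $\Lambda\cap U_j$ are locally free, and their fibers are the spaces of sections on the fibers of $\pi_1$. Since $\HH$ is affine, there are sections $\sigma_i$ on $\V$ which restrict to a basis on $P_h$. Then $\sigma=\sum c_i\sigma_i$, where the $c_i$ are rational functions on $\Lambda$ that are regular at $h$. Clear their denominators and extend the numerators to polynomials on $\HH$.
\end{proof}

\subsection{Double fibration and Morse integrals}\label{sec:double}

Let $q\geq0$ and $\hh=(h^0,\dots,h^q)\in\HH^{q+1}$. We consider the linear family of systems $h_s=\sum s_ih^i$ and its total space
$$
P_\hh\coloneqq\{(s,\zeta)\in\PP^q\times\F\ :\ \zeta\in P_{h_s}\}.
$$
The triples $(\hh,s,\zeta)$ with $(s,\zeta)\in P_\hh$ form a vector bundle over $\PP^q\times\F$. By Sard's theorem, $P_\hh$ is therefore a manifold of pure dimension $q+2m-1$ for almost every $\hh$. Let $L$ be the hyperplane bundle of $\PP^q$, which is trivial if $q=0$.

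For a Hermitian form $Q$ on a Hermitian space, let $\detm Q$ be $\det Q$ if $Q$ has at most one negative eigenvalue, and $0$ otherwise. We use the following consequence of the holomorphic Morse inequalities.

\begin{teo*}[Demailly \cite{Dem85}]
Let $Y$ be a compact Hermitian manifold, and let $Q$ be the curvature form of a Hermitian holomorphic line bundle on $Y$. If $\int_Y\detm Q>0$, then some positive multiple of the bundle has a nonzero section.
\end{teo*}

For an integer $a\geq2$, give $G-aH+L$ the metric induced by the Fubini--Study metrics. The group $U(q+1)\times U(n+1)$ preserves this metric and the Gaussian measure on $\HH^{q+1}$, and it is transitive on $\PP^q\times\F$. So all computations can be done at one point. Around that point we use the chart
$$
[1:s],\qquad x=e_0+u,\qquad \ell=\langle e_0+u,\ e_1+w\rangle ,
$$
where $s\in\C^q$, $u=u_1e_1+u'$, and $u',w\in\langle e_2,\dots,e_n\rangle$. We give $\PP^q\times\F$ the invariant metric which equals $\|u\|^2+\|w\|^2+\|s\|^2$ at the origin.

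Up to a common positive factor, the curvature forms of $H$, $G$ and $L$ at the origin are $\|u\|^2$, $\|u'\|^2+\|w\|^2$ and $\|s\|^2$. The curvature form of $G-aH+L$ is thus
$$
Q=\|w\|^2+\|s\|^2-\langle Ru,u\rangle,\qquad R\coloneqq\Delta(a,a-1,\dots,a-1).
$$

Now condition on the origin lying in $P_\hh$. This sets to zero the coefficients of $x_0^{d_i}$ and $x_0^{d_i-1}x_1$ in each $h^0_i$. Expanding the equations
$$
h_s(e_0+u)=0,\qquad \Delta(d_i^{-1/2})\,Dh_s(e_0+u)(e_1+w)=0
$$
to first order, we find that their derivative at the origin is $J=(A\,|\,B)$, where $A$ acts on $u$, $B$ acts on $(w,s)$, and
\begin{equation}\label{eq:AB}
A=\begin{pmatrix}0&\Delta(\sqrt{d_i})\,M\\ \sqrt2\,\Delta(\sqrt{d_i-1})\,g&\Delta(\sqrt{d_i-1})\,M'\end{pmatrix},
\qquad
B=\begin{pmatrix}0&E_1\\ M&E_2\end{pmatrix}.
\end{equation}
Here $M,M'\in\C^{r\times(n-1)}$, $g\in\C^r$ and $E=\binom{E_1}{E_2}\in\C^{2r\times q}$ are independent and standard Gaussian.

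The double fibration formula (\cite[Section 13.2]{BCSS}, or equivalently the Kac--Rice formula \cite[Chapter 6]{AW}) now reads as follows. For every bounded, measurable, unitarily invariant function $\phi$ of tangent subspaces,
\begin{equation}\label{eq:KR}
\E\int_{z\in P_\hh}\phi(T_zP_\hh)=c\;\E\big[\det(JJ^*)\,\phi(\Ker J)\big],
\end{equation}
where $c>0$ does not depend on $\phi$.

We need two values of $q$, and to each we attach a pair of random matrices.

\medskip
\noindent\textbf{Model I} ($q=2n-1$). The matrices $A$ and $B$ are those of \eqref{eq:AB}.

\smallskip
\noindent\textbf{Model II} ($q=0$). The matrices $A_0\in\C^{r\times m}$ and $B\in\C^{r\times n}$ are independent and standard Gaussian, and
$$
A=\Delta(\sqrt{d_i-1})\,A_0\,\Delta(\sqrt2,1,\dots,1).
$$

In both models, almost surely $A$ is injective and $B$ is surjective. We put
$$
S\coloneqq\big(A^*(BB^*)^{-1}A\big)^{-1},\qquad
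\Psi\coloneqq\frac{\det BB^*}{\det S},\qquad
\widetilde\E(\,\cdot\,)\coloneqq\frac{\E(\Psi\,\cdot\,)}{\E\Psi}.
$$
Formula \eqref{eq:schur} below shows that $\E\Psi$ is finite. The matrix $S$ has size $n$ in Model I and size $m$ in Model II, and we take $R$ of the same size.

\begin{prop}\label{matrix}
In both models there is a number $c'>0$ such that
$$
\E\int_{P_\hh}\detm(Q|_{TP_\hh})=c'\;\widetilde\E\,\detm\big(I-R^{1/2}SR^{1/2}\big).
$$
\end{prop}

\begin{proof}
Consider Model I. The vectors in $\Ker J$ are the pairs $(u,-B^\dagger Au+z)$ with $z\in\Ker B$. In the coordinates $(u,z)$, the form $Q$ and the metric are
$$
\langle(S^{-1}-R)u,u\rangle+\|z\|^2
\qquad\text{and}\qquad
\langle(S^{-1}+I)u,u\rangle+\|z\|^2 .
$$
Moreover $\det JJ^*=\det(BB^*)\det(I+S^{-1})$. It follows that
\begin{equation}\label{eq:det}
\begin{aligned}
\det(JJ^*)\,\detm(Q|_{\Ker J})&=\det(BB^*)\,\detm(S^{-1}-R)\\
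&=\Psi\,\detm(I-R^{1/2}SR^{1/2}),
\end{aligned}
\end{equation}
and \eqref{eq:KR} gives the claim.

If $q=0$, the first $r$ rows of $J$ say that $Mu'=0$. They contribute a constant multiple of $\det MM^*$ to $\det JJ^*$. The other factor comes from the last $r$ rows, restricted to the kernel of the first ones. In an orthonormal basis of $\Ker M$ these rows become $(A\,|\,M)$, where $A$ is as in Model II with $A_0=(g\,|\,M'|_{\Ker M})$. This matrix $A_0$ is standard Gaussian and independent of $M$.

We apply \eqref{eq:det} with $M$ in place of $B$. The result depends on $M$ only through $MM^*$. The additional weight $\det MM^*$ turns the law of $MM^*$ into that of $BB^*$ for a standard Gaussian $B\in\C^{r\times n}$. This is \cite[Proposition 2]{Car}, and it can also be read off the Wishart density.
\end{proof}

\begin{prop}\label{big}
There is an absolute constant $C_1$ with the following property. Let $a\geq2$ be an integer, and assume one of the following:
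\begin{enumerate}
\item[(I)] $q=2n-1$ and $(d-1)(t+2)^2\geq C_1\,a\,n^2$;
\item[(II)] $q=0$, $r\geq2m$ and $(d-1)(r-2m+2)\geq120\,a\,m$.
\end{enumerate}
Then, for $\hh$ in a set of positive measure, some positive multiple of $G-aH+L$ has a nonzero section on $P_\hh$.
\end{prop}

\begin{proof}
Let $T=R^{1/2}SR^{1/2}$, and let $\nu$ be its size. Take $p=(t+2)/2$ in case (I) and $p=m$ in case (II), so that $1\leq p\leq\nu$. Since $\|R\|\leq a$, Lemmas \ref{modelII} and \ref{modelI} give
$$
\widetilde\E\,\langle T\theta,\theta\rangle^p\leq\Big(\frac{p}{40\nu}\Big)^p
$$
for every unit vector $\theta$, provided that $C_1$ is large enough. By Lemma \ref{morse} and Proposition \ref{matrix}, the Morse integral has positive expectation. It is then positive on a set of positive measure, where Demailly's theorem applies.
\end{proof}

\subsection{The solution variety of a linear family}\label{sec:family}

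The choice $q=2n-1$ serves the following purpose. A linear family of this dimension meets any dominant component of the base locus above every flag. Once the flag is fixed, a section is a polynomial in the parameters, so its degree bounds its order of vanishing.

\begin{prop}\label{family}
Let $q=2n-1$ and $a\geq1$. Suppose that, for $\hh$ in a set of positive measure, some positive multiple of $G-(a+2)H+L$ has a nonzero section on $P_\hh$. Then $\pi_1(\B_a)\neq\HH$.
\end{prop}

\begin{proof}
Suppose that an irreducible component $\B$ of $\B_a$ maps onto $\HH$. It is invariant, since the groups are connected. Its fibers $\B_\zeta\subset W_\zeta$ over $\F$ are therefore isomorphic cones, of dimension
$$
\dim\B-(2n-1)\geq N-2n+1 .
$$
For each $j$, the set $\B\setminus\pi_1^{-1}(U_j)$ is a proper closed invariant subset of $\B$. Its fibers $\B_\zeta\setminus U_j$ are thus closed cones of smaller dimension.

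For almost every $\hh$, the span $\Lambda$ of $h^0,\dots,h^q$ has dimension $2n$. Put $e=\dim\B_\zeta+2n-N\geq1$. Then $\dim(\Lambda\cap\B_\zeta)\geq e$. On the other hand, for fixed $\zeta$ and $j$ and almost every $\hh$, the cone $\Lambda\cap(\B_\zeta\setminus U_j)$ has dimension at most $e-1$. By Fubini's theorem, almost every $\hh$ has the property that
\begin{equation}\label{eq:meet}
\Lambda\cap\B_\zeta\cap U_j\neq\emptyset\qquad\text{for all $j$ and almost all $\zeta\in\F$.}
\end{equation}

The projection $P_\hh\to\F$ is a submersion at the origin of our chart whenever the matrix $E$ of \eqref{eq:AB} is surjective. This happens almost surely, because $q\geq2r$. By \eqref{eq:KR}, for almost every $\hh$ the projection is a submersion on a dense open subset of $P_\hh$.

Choose $\hh$ with all these properties, for which there is a nonzero section $\sigma$ of $j(G-(a+2)H+L)$ on $P_\hh$, with $j\geq1$. We regard $\sigma$ as a section of $j(G-(a+2)H)$ on $\pi_1^{-1}(\Lambda\setminus0)$. For each $\zeta$, its restriction $\sigma(\cdot,\zeta)$ is a homogeneous polynomial of degree $j$ on the vector space $\Lambda\cap W_\zeta$.

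By the submersion property, this polynomial is nonzero for all $\zeta$ in some nonempty open set. Pick such a $\zeta$ satisfying \eqref{eq:meet}, and take $h\in\Lambda\cap\B_\zeta\cap U_j$. The polynomial $\sigma(\cdot,\zeta)$ vanishes to order at most $j$ at $h$. Lemma \ref{extend} gives a section on $\V$ whose restriction to $(\Lambda\cap W_\zeta)\times\{\zeta\}$ has the same order at $h$. That section vanishes to order at most $j$ at $(h,\zeta)$. Lemma \ref{diff} now gives $(h,\zeta)\notin\B_a$, a contradiction.
\end{proof}

\subsection{Adding variables}\label{sec:slice}

In large codimension we can afford to double the dimension, and then no parameters are needed.

\begin{prop}\label{slice}
Let $a\geq1$. Suppose that, for $h$ in a set of positive measure in $\HH^{r,n+m}_{(d)}$, some positive multiple of $G-(a+2)H$ has a nonzero section on $P_h$. Then, for systems on $\PP^n$, we have $\pi_1(\B_a)\neq\HH^{r,n}_{(d)}$.
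\end{prop}

\begin{proof}
For $l\geq n$, write $\V^l$ and $\B_a^l$ for the objects attached to systems on $\PP^l$ with the given degrees. Let $Y_l$ be the space of those systems which vanish at $e_0$, and put
$$
Z_l\coloneqq\{h\in Y_l\ :\ (h,(e_0,\ell))\in\B^l_a\text{ for some line }\ell\}.
$$
This set is closed. It is preserved by the stabilizer of $e_0$ in $GL_{l+1}$, which is a connected group. Let $\res:Y_{l+1}\to Y_l$ be the restriction to $x_{l+1}=0$.

First, $\res^{-1}(Z_l)\subset Z_{l+1}$. Indeed, if $\res h'=h$, then $(f,\zeta)\mapsto(f+h'-h,\zeta)$ maps $\V^l$ to $\V^{l+1}$. A section which does not vanish at $(h',\zeta)$ pulls back to one which does not vanish at $(h,\zeta)$.

Next, if $Z_l$ is nonempty and has codimension $c\geq1$ in $Y_l$, then $Z_{l+1}$ has codimension at most $c-1$ in $Y_{l+1}$. Suppose not, and let $Z$ be a component of $Z_l$ of codimension $c$. Then $\res^{-1}(Z)$ is a component of $Z_{l+1}$, so the stabilizer of $e_0$ preserves it. In particular it is preserved by the exchange $\tau$ of $x_i$ and $x_{l+1}$, for each $1\leq i\leq l$. Let $f\in Z$, let $f'\in Y_l$ be divisible by $x_i$, and put
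$$
h=f+(f+f')\circ\tau-f|_{x_i=0}.
$$
Then $\res h=f$ and $\res(h\circ\tau)=f+f'$, so $f+f'\in Z$. As $i$ varies, such systems $f'$ span $Y_l$. Hence $Z=Y_l$, contrary to $c\geq1$.

Now suppose that $\B^n_a$ maps onto $\HH$. Its image in $\HH\times\PP^n$ has dimension at least $N$. By invariance $\dim Z_n\geq N-n$, while $\dim Y_n=N-r$. So $Z_n$ has codimension at most $m$, and the two preceding paragraphs give $Z_{n+m}=Y_{n+m}$.

On $\PP^{n+m}$, the hypothesis provides $j\geq1$, a system $h\in U_j$ and a nonzero section $\sigma$ of $j(G-(a+2)H)$ on $P_h$. After a change of coordinates, $e_0\in V_h$ and $\sigma$ is not identically zero on the fiber $\PP(T_{e_0}V_h)$. On that fiber it is a form of degree $j$, so its order is at most $j$ at every point. By Lemmas \ref{extend} and \ref{diff}, no point of the fiber lies in $\B_a^{n+m}$. Thus $h\notin Z_{n+m}$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

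\begin{proof}[Proof of (i) and of Corollary \ref{quadrics}]
By Lemma \ref{reduce}, it is enough to show that $\pi_1(\B_{k+3})\neq\HH$.

If $r<8m$, then $n<9m$, and the hypothesis gives
$$
(d-1)(t+2)^2\geq C_0(k+1)\,n^2/9 .
$$
For $C_0\geq45C_1$, case (I) of Proposition \ref{big} applies with $a=k+5$. Proposition \ref{family} then gives the claim.

If $r\geq8m$, we apply case (II) of Proposition \ref{big} on $\PP^{n+m}$, where the zero sets have dimension $2m$, again with $a=k+5$. This requires
\begin{equation}\label{eq:explicit}
(d-1)(r-4m+2)\geq240\,(k+5)\,m .
\end{equation}
Since $r-4m+2\geq r/2$ and $\Theta\leq r/m$, the hypothesis implies \eqref{eq:explicit} when $C_0\geq2400$. Proposition \ref{slice} then gives the claim.

Finally, \eqref{eq:explicit} holds for $k=0$ and every $d\geq2$ as soon as $r\geq1204\,m$. This proves Corollary \ref{quadrics}.
\end{proof}

\begin{proof}[Proof of (ii)]
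Let $\xi=G-H$, the dual tautological bundle of $TV_h(-1)$ on $P_h$. The Euler sequence and the normal sequence give
$$
\frac1{c(TV_h(-1))}=(1-H)\prod_i\big(1+(d_i-1)H\big)=\sum_j b_jH^j,
$$
where $b_j$ is the $j$-th elementary symmetric function of the $r+1$ real numbers $-1,d_1-1,\dots,d_r-1$. Hence $\xi^{m-1+j}H^{m-j}=b_j\deg V_h$ for $0\leq j\leq m$, and
\begin{equation}\label{eq:segre}
F(\tau)\coloneqq\frac{(\xi-\tau H)^{2m-1}}{\deg V_h}=\sum_{j=0}^m\binom{2m-1}{j}(-\tau)^j\,b_{m-j}.
\end{equation}
By hypothesis, and since $H$ is nef, the class $\xi-\tau H$ is ample for every real $\tau\leq k+1$. So $b_0,\dots,b_m$ are positive, and $F$ is positive on $(-\infty,k+1]$.

All roots of $F$ are real. To see this, note that $F(\tau)$ is the $m$-th elementary symmetric function of the $r+1$ numbers above together with $2m-1$ copies of $-\tau$. An elementary symmetric function of numbers $z_i$ cannot vanish if all of them lie in the open upper half plane, by the Gauss--Lucas theorem applied to the derivatives of $\prod(z+z_i)$. Add $i\varepsilon$ to the first $r+1$ numbers and let $\varepsilon\downarrow0$. Hurwitz's theorem shows that $F$ has no root in the open lower half plane, and $F$ has real coefficients.

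The roots $\tau_1,\dots,\tau_m$ therefore all exceed $k+1$. Let $\alpha_1,\alpha_2$ be the first two elementary symmetric functions of their inverses. Then
\begin{equation}\label{eq:power}
\alpha_1^2-2\alpha_2=\sum_j\tau_j^{-2}<\frac{\alpha_1}{k+1},\qquad \alpha_1=(2m-1)\frac{b_{m-1}}{b_m}.
\end{equation}
Newton's inequalities say that $b_j/\binom{r+1}{j}$ is a log-concave sequence. Since $b_0,\dots,b_m$ are positive, they give, with the convention $b_{-1}=0$,
$$
\frac{2\alpha_2}{\alpha_1^2}\leq\frac{b_mb_{m-2}}{b_{m-1}^2}\leq\frac{(m-1)(t+2)}{m(t+3)}=1-\frac{r+2}{m(t+3)}
$$
and
$$
\frac{b_m}{b_{m-1}}\leq\frac{t+2}{m}\cdot\frac{b_1}{r+1}\leq\frac{t+2}{m}\,(\bar d-1).
$$
Inserting both into \eqref{eq:power}, we obtain
$$
k+1<(\bar d-1)\,\frac{(t+2)(t+3)}{(2m-1)(r+2)}\leq12\,(\bar d-1)\,\Theta .
$$
The last step uses $(t+2)(t+3)\leq6(t+1)^2$ and $(2m-1)(r+2)\geq mn/2$.
\end{proof}

\begin{rmk}[A geometric reason for \eqref{eq:car}]
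Repeat the proof of Proposition \ref{matrix} with $q=0$, $a=1+\tau$, and the ordinary determinant. Absorb both factors $\det MM^*$ into the law of $M$. This shows that $F(\tau)$ is a constant multiple of
$$
\E\det\big((M^\dagger A)^*M^\dagger A-e_1e_1^*-\tau I\big),
$$
where $A$ is as in Model II and $M\in\C^{r\times(n+1)}$ is standard Gaussian and independent of $A$. Comparing the sum of the roots with \eqref{eq:segre} gives
$$
\frac{m+1}{r}\sum_i(d_i-1)\ \E\|M^\dagger\|_F^2-1=b_1=\sum_i(d_i-1)-1,
$$
which is \eqref{eq:car}. So the factor $1/(n-r+1)$, whose origin is asked about in \cite{Car}, is forced by the first Chern class of $V_h$, that is, by the adjunction formula.
\end{rmk}

\section{Some random matrix computations}\label{sec:comp}

It remains to prove the three estimates used in Proposition \ref{big}.

\begin{lemma}\label{morse}
Let $T$ be a random positive semidefinite $\nu\times\nu$ matrix, and let $1\leq p\leq\nu$. Suppose that $\E\langle T\theta,\theta\rangle^p\leq(p/(40\nu))^p$ for every unit vector $\theta$. Then $\E\detm(I-T)>0$.
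\end{lemma}

\begin{proof}
Jensen's inequality gives $\E\tr T\leq p/40$. For $\theta$ uniform on the unit sphere of $\C^\nu$ we have
$$
\E_\theta\langle T\theta,\theta\rangle^p\geq\|T\|^p\,\E_\theta|\theta_1|^{2p}
=\|T\|^p\,\frac{\Gamma(p+1)\Gamma(\nu)}{\Gamma(\nu+p)}\geq\|T\|^p\Big(\frac{p}{2e\nu}\Big)^p .
$$
Hence $\E\|T\|^p\leq(e/20)^p\leq7^{-p}$.

By Markov's inequality, the bounds $\|T\|\leq1/2$ and $\tr T\leq p/8$ hold together with probability at least $1-2/7-1/5>1/2$. On that event,
$$
\detm(I-T)\geq4^{-\tr T}\geq2^{-p/4}.
$$
The quantity $\detm(I-T)$ can be negative only if exactly one eigenvalue of $T$ exceeds $1$. Its absolute value is then at most $\|T\|\leq\|T\|^p$. Therefore
$$
\E\detm(I-T)\geq\tfrac12\,2^{-p/4}-7^{-p}>0 .\qedhere
$$
\end{proof}

The other two lemmas rest on two elementary identities.

Let $K=(\operatorname{Im}A)^\perp$, which has dimension $t$ in both models. Let $B_K$ be $B$ followed by the orthogonal projection onto $K$, and let $\Pi$ be the orthogonal projection onto $\Ker B_K$. Write $BB^*$ in blocks along $\operatorname{Im}A\oplus K$. The Schur complement of the block $B_KB_K^*$ is $B\Pi B^*$, viewed as an operator on $\operatorname{Im}A$. This gives
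\begin{equation}\label{eq:schur}
S=A^\dagger B\,\Pi\,B^*(A^\dagger)^*,\qquad \Psi=\det(A^*A)\,\det(B_KB_K^*).
\end{equation}

For an injective random matrix $X$, let $\E^X$ denote expectation under the probability measure weighted by $\det X^*X$. Let $\rho$ be the squared distance from the $i$-th column of $X$ to the span of the other columns. Then $\det X^*X$ is $\rho$ times the Gram determinant of the other columns, and $\langle(X^*X)^{-1}e_i,e_i\rangle=1/\rho$. If $\rho$ is independent of that Gram determinant, we get
\begin{equation}\label{eq:column}
\E^X\langle(X^*X)^{-1}e_i,e_i\rangle^p=\frac{\E\rho^{1-p}}{\E\rho}.
\end{equation}

We write $\gamma_j$ for the squared norm of a standard Gaussian vector in $\C^j$, so that $\E\gamma_j^z=\Gamma(j+z)/\Gamma(j)$ for $z>-j$.

\begin{lemma}\label{modelII}
In Model II with $r\geq2m$, every unit vector $\theta$ satisfies
$$
\widetilde\E\,\langle S\theta,\theta\rangle^m\leq\left(\frac{3m}{(d-1)(r-2m+2)}\right)^m .
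$$
\end{lemma}

\begin{proof}
The projection $\Pi$ has rank $n-t=2m$. Given $A$ and $B_K$, formula \eqref{eq:schur} shows that $\Psi$ is fixed and that $\langle S\theta,\theta\rangle$ has the law of $\gamma_{2m}\langle(A^*A)^{-1}\theta,\theta\rangle$. Also, $\E(\Psi\,|\,A)$ is a constant multiple of $\det A^*A$. Since $\E\gamma_{2m}^m\leq(3m)^m$, we obtain
$$
\widetilde\E\,\langle S\theta,\theta\rangle^m\leq\Big(\frac{3m}{d-1}\Big)^m\,\E^A\langle(A_0^*A_0)^{-1}\theta',\theta'\rangle^m ,
$$
where $\theta'=\Delta(\sqrt2,1,\dots,1)^{-1}\theta$ has norm at most $1$.

By the Cauchy--Binet formula, $\det A^*A$ is a combination, with positive constant coefficients, of the squared moduli of the maximal minors of $A_0$. Permuting the rows of $A_0$ preserves its law and the matrix $A_0^*A_0$. Hence $\E^A$ and $\E^{A_0}$ agree on functions of $A_0^*A_0$.

By unitary invariance it is enough to treat $\theta'=e_1$. Then \eqref{eq:column} applies with $\rho=\gamma_{t+1}$, and gives
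$$
\frac{\Gamma(t+2-m)}{\Gamma(t+2)}\leq(r-2m+2)^{-m}.\qedhere
$$
\end{proof}

\begin{lemma}\label{modelI}
In Model I, let $p=(t+2)/2$. Every unit vector $\theta$ satisfies
$$
\widetilde\E\,\langle S\theta,\theta\rangle^p\leq\left(\frac{C\,n}{(d-1)(t+2)}\right)^p .
$$
\end{lemma}

\begin{proof}
We have $BB^*\geq EE^*$, and $E$ is independent of $A$. Since $q=2n-1$ and $t<n$,
$$
\E\big(\det B_KB_K^*\,|\,A\big)\geq q(q-1)\cdots(q-t+1)\geq n^t .
$$
So $\E\Psi\geq n^t\,\E\det A^*A$. Put $p'=3p/2=3(t+2)/4$. By \eqref{eq:schur} and H\"older's inequality,
\begin{equation}\label{eq:holder}
\begin{aligned}
\widetilde\E\,\langle S\theta,\theta\rangle^p
&\leq n^{-t}\,\E^A\Big[\|B\|^{2(t+p)}\,\langle(A^*A)^{-1}\theta,\theta\rangle^p\Big]\\
&\leq n^{-t}\Big(\E^A\|B\|^{6(t+p)}\Big)^{1/3}\Big(\E^A\langle(A^*A)^{-1}\theta,\theta\rangle^{p'}\Big)^{2/3}.
\end{aligned}
\end{equation}
Since $t\leq2p$, factors $C^t$ can be absorbed in the final bound.

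\emph{The norm of $B$.} The weight $\det A^*A$ is a polynomial of degree $2n$ in real Gaussian variables. By hypercontractivity \cite[Chapter 5]{Jan}, its $L^2$ norm is at most $C^n$ times its $L^1$ norm. So an event of probability $\varepsilon$ has weighted probability at most $C^n\varepsilon^{1/2}$.

We have $\|B\|\leq\|M\|+\|E\|$. The usual net estimate for Gaussian matrices shows that $\|B\|^2>\lambda$ has probability at most $C^ne^{-\lambda/C}$. The same bound, with a larger $C$, then holds for the weighted probability. Integrating it gives $\E^A\|B\|^{2j}\leq(C(n+j))^j$ for $j\geq1$. Consequently
\begin{equation}\label{eq:normB}
n^{-t}\Big(\E^A\|B\|^{6(t+p)}\Big)^{1/3}\leq n^{-t}(Cn)^{t+p}\leq(Cn)^p .
\end{equation}

\emph{Removing the degrees.} Let
$$
A_0=\begin{pmatrix}0&M\\ g&M'\end{pmatrix}.
$$
Then $A=\Delta\,A_0\,\Delta(\sqrt2,1,\dots,1)$, where $\Delta$ is diagonal with entries at least $\sqrt{d-1}$. Hence there is a fixed vector $\theta'$ of norm at most $1$ with
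$$
\langle(A^*A)^{-1}\theta,\theta\rangle\leq(d-1)^{-1}\langle(A_0^*A_0)^{-1}\theta',\theta'\rangle .
$$

We claim that every function $\phi\geq0$ of $A_0^*A_0$ satisfies
\begin{equation}\label{eq:weight}
\E^A\phi\leq C^t\,\E^{A_0}\phi .
\end{equation}
For a set $I$ of $n$ rows, let $X_I$ be the squared modulus of the corresponding minor of $A_0$. There are $\binom{2r}{t}$ such sets, and $\sum_IX_I=\det A_0^*A_0$. We have $\E X_I=j\,(n-1)!$, where $j\in[m,r]$ is the number of rows of $I$ in the lower block.

Permutations of the rows within each block preserve $\phi$ and the law of $A_0$. The orbit of $I$ under them has $\binom ri\binom r{t-i}\geq\binom rt$ elements, where $i=r-j$. Therefore
$$
\binom rt\,\E(X_I\phi)\leq\E\big(\det(A_0^*A_0)\,\phi\big)\leq\binom{2r}t\,\frac rm\ \E X_I\ \E^{A_0}\phi .
$$
Now $\binom{2r}t/\binom rt\leq(2e)^t$ and $r/m\leq t+1\leq2^t$. Since $\det A^*A$ is a positive combination of the $X_I$, the claim \eqref{eq:weight} follows.

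\emph{The pseudoinverse of $A_0$.} Split $\theta'$ into its components along $e_1$ and $e_1^\perp$. The last $n-1$ columns of $A_0$ have a unitarily invariant law. At the cost of a factor $C^{p'}$, it is thus enough to treat $\theta'=e_1$ and $\theta'=e_2$. We use \eqref{eq:column} in both cases.

For $e_2$, the variable $\rho$ has the law of $\gamma_{t+1}$, independently of the other columns. The moment of order $p'$ is
$$
\frac{\Gamma(t+2-p')}{\Gamma(t+2)} .
$$

For $e_1$, the orthogonal complement of the other columns is a uniformly distributed subspace of dimension $t+1$ in $\C^{2r}$. It is independent of $g$ and of their Gram matrix. So $\rho$ is the product of $\gamma_r$ and an independent $\operatorname{Beta}(t+1,n-1)$ variable, and the moment is
$$
\frac{\Gamma(t+2-p')}{\Gamma(t+2)}\cdot\frac{\Gamma(r+1-p')}{\Gamma(r+1)}\cdot\frac{\Gamma(2r+1)}{\Gamma(2r+1-p')} .
$$

For $x\geq2$ and $0\leq p'\leq3x/4$, the logarithmic derivative of $\Gamma$ lies between $\log x-C$ and $\log x$ on $[x-p',x]$. Hence
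$$
x^{-p'}\leq\frac{\Gamma(x-p')}{\Gamma(x)}\leq\Big(\frac Cx\Big)^{p'} .
$$
Since $t+2\leq r+1$, both moments are at most $(C/(t+2))^{p'}$. Together with \eqref{eq:weight}, this gives
$$
\E^A\langle(A^*A)^{-1}\theta,\theta\rangle^{p'}\leq\left(\frac{C}{(d-1)(t+2)}\right)^{p'} .
$$
Inserting this and \eqref{eq:normB} into \eqref{eq:holder} completes the proof.
\end{proof}

\end{document}
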